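\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\Hank}[1]{\mathcal{H}^{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Sign Regular Hankel Operators: Pole Structure and\\ Classification of the Reverse Positive Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hankel operators $(g_{i+j})_{i,j\ge0}$ that are sign regular, that is, $k$-sign consistent for every $k$, with a sign that may depend on $k$. If all signs are positive, these operators are described by Stieltjes' moment theorem. We classify the opposite case of the signs $(-1)^{k(k-1)/2}$, in which the map from past inputs to future outputs is totally positive in the natural order of time. Such an operator is uniquely determined by the moduli $d_k$ of its leading principal minors and the pole radii $p_1\ge p_2\ge\dots\ge0$ of its transfer function. A nonnegative sequence $d$ occurs if and only if
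\[
\sum_{m\ge0}\ \max_{2^{m-1}<k\le 2^m} d_k^{1/k^2}<\infty ,
\]
and the radii with index up to the rank can then be prescribed freely. This extends Rietsch's parametrization of finite totally positive triangular Toeplitz matrices to infinite rank.

For arbitrary signs, we prove a necessary condition. Unless $\pm g$ is a Stieltjes moment sequence, the transfer function exists and has only real nonnegative singularities. It is either a Stieltjes function modified by finitely many poles, or meromorphic outside a single point. For finite rank $n$ and nonnegative poles, we give $n(n+1)/2$ determinantal inequalities that are necessary for sign regularity in weak form and sufficient in strict form.
\end{abstract}

\section{Introduction}

Linear maps that do not increase the number of sign changes are a classical subject in analysis \cite{karlin,pinkus}, and they have recently been used to describe the input-output behavior of linear systems \cite{GS,GRT,WS}. Their algebraic counterpart is sign regularity. A matrix is \emph{$k$-sign consistent} if no two of its $k$-th order minors have opposite signs, and \emph{sign regular} if this holds for every $k$. By theorems of Schoenberg and Motzkin, a sign regular matrix diminishes the variation of finitely supported inputs, and for matrices of infinite rank the converse holds as well \cite{karlin,pinkus}.

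For the Hankel operator $\Hank{g}=(g_{i+j})_{i,j\ge0}$ of an impulse response $g$, Grussler and Damm \cite{GD} showed that $k$-sign consistency is decided by the first $k$ rows. This raises the question of which impulse responses pass their test for all $k$. A description of variation bounding systems through poles and zeros is also named as a goal in \cite{GRT}. For systems of finite order, positivity of the dominant poles is known under related hypotheses \cite{GS,GRT}.

Two sign patterns stand out. All minors are nonnegative precisely for Stieltjes moment sequences, which correspond to parallel interconnections of first-order lags. However, the columns of $\Hank{g}$ list the past inputs backwards in time. If they are listed forwards, total positivity means that the $k$-th order minors of $\Hank{g}$ have sign $(-1)^{k(k-1)/2}$. We call such operators \emph{reverse positive}; this is Karlin's reverse rule \cite{karlin}. Examples are series interconnections of lags, the sequences $1/\Gamma(t+a)$ with $a>0$ (see \cite{KVZ}), and two families with known parametrizations. The first consists of the tails of P\'olya frequency sequences \cite{ASW,edrei52,edrei53}. The second consists of the finitely supported reverse positive sequences, which Rietsch \cite{rietsch03} parametrized by corner minors using quantum cohomology. The two are linked asymptotically in \cite{rietsch25}. We are not aware of a description of the whole class.

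In this work, we give such a description (Theorem~\ref{thm:class}). A reverse positive Hankel operator is determined by its leading principal minors and its pole radii. Apart from the rank, these two sets of data are independent, and the only constraint on the size of the minors is the convergence of an explicit series. We also determine the possible singularities of the transfer function for every sign pattern (Theorem~\ref{thm:poles}) and derive a finite test in the rational case (Corollary~\ref{cor:test}). For general sign patterns and infinite rank, our conditions are necessary and we do not claim a parametrization.

Our derivation starts from the first-rows formula of \cite{GD}. It allows us to remove dominant poles one at a time, a device borrowed from \cite{ASW}, and to pass to a solution of the indefinite Toda lattice \cite{KY} that has no singularities in forward time. For the reverse positive signs, this lattice obeys a maximum principle. We then adapt the barrier and monotone iteration methods of elliptic equations. The series condition arises from barriers placed on dyadic scales, much as in Wiener's criterion of potential theory.

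Section~\ref{sec:prelim} collects notation and known facts, Section~\ref{sec:results} contains the results and their proofs, and Section~\ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sequences \& Transfer Functions}
We write $(k:l)=\{k,\dots,l\}$, $\log0=-\infty$, and $\Delta w_k=w_{k+1}-2w_k+w_{k-1}$. Impulse responses $g=(g_t)_{t\ge0}$ are real and indexed from zero, and $(Sg)_t=g_{t+1}$. If $g$ is \emph{exponentially bounded}, i.e., $\limsup|g_t|^{1/t}<\infty$, its \emph{transfer function} and \emph{exponential generating function} are
\[
G(z)=\sum_{t\ge0}g_tz^{-t-1},\qquad f(x)=\sum_{t\ge0}g_t\frac{x^t}{t!}.
\]
The \emph{pole radii} of $g$ are
\[
p_k(g):=\inf\{r>0:\ G\text{ extends meromorphically to }|z|>r\text{ with fewer than $k$ poles}\},\qquad k\ge1,
\]
where poles are counted with multiplicity. They decrease to a limit $p_\infty\ge0$. For $c\in\mathbb{R}$, we set
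\[
(\B_cg)_t:=\sum_{j=0}^t\binom tj c^{t-j}g_j .
\]
This sequence has exponential generating function $e^{cx}f(x)$ and transfer function $G(z-c)$.

\subsection{Hankel Operators \& Sign Regularity}
For $g\ne0$, let $n\in\{1,2,\dots,\infty\}$ be the rank of $\Hank{g}$, i.e., the dimension of the span of the shifts $S^tg$. Whenever we write $k\le n$, the index $k$ is finite. The signed consecutive minors
\[
D_k(t)=D^g_k(t):=(-1)^{k(k-1)/2}\det(g_{t+i+j})_{i,j=0}^{k-1},\qquad D_0(t):=1,
\]
satisfy Dodgson's identity
\begin{equation}\label{eq:dodgson}
D_k(t)^2=D_k(t-1)D_k(t+1)+D_{k+1}(t-1)D_{k-1}(t+1),\qquad k,t\ge1 .
\end{equation}

\begin{defn}
Let $g\neq0$ and let $\Hank{g}$ be sign regular. For $1\le k\le n$, let $\eps_k\in\{\pm1\}$ be the sign of its nonzero $k$-minors, and let $\eps_0=1$. The set of \emph{turning indices} is
\[
\K:=\{k:\ 1\le k<n,\ \eps_{k-1}\eps_{k+1}=-1\}.
\]
$\Hank{g}$ is called \emph{reverse positive} if $\eps_k=(-1)^{k(k-1)/2}$ for all $k\le n$.
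\end{defn}

A totally positive operator has no turning index, whereas for a reverse positive one every $1\le k<n$ is a turning index. We use the following result of \cite[Theorem~2]{GD}.

\begin{prop}\label{prop:GD}
Every $k$-minor of $\Hank{g}$ is a nonnegative integer linear combination of $k$-minors taken from the first $k$ rows. By symmetry, the same holds for the first $k$ columns.
\end{prop}

We also need four classical facts.

\begin{prop}\label{prop:classical}
Let $g\ne0$.
\begin{enumerate}[label=\roman*)]
\item \textup{(Kronecker, see \cite{BB})} $n=\sup\{k:D_k(0)\neq0\}$. The rank is finite if and only if $G$ is rational, and it then equals the number of poles.
\item \textup{(Fekete, see \cite[Chapter~2]{karlin})} If for each $k\le m$ all consecutive $k$-minors of a matrix have the strict sign $\eps_k$, then so do all its $k$-minors, $k\le m$.
\item \textup{(Stieltjes, see \cite{karlin,pinkus})} All minors of $\Hank{g}$ are nonnegative if and only if $g_t=\int x^t\,d\mu(x)$ for a nonnegative measure $\mu$ on $[0,\infty)$.
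\item \textup{(Hadamard \cite{hadamard})} If $g$ is exponentially bounded, then $\limsup_{t\to\infty}|D_k(t)|^{1/t}=p_1\cdots p_k$.
\end{enumerate}
\end{prop}

\subsection{Wronskians}
For exponentially bounded $g$, let
\[
\tau_k(x):=\Wr(f,f',\dots,f^{(k-1)})(x)=\det\big(f^{(i+j)}(x)\big)_{i,j=0}^{k-1},\qquad\tau_0:=1 .
\]
Then $\tau_k\equiv0$ if and only if $k>n$. The transform $\B_c$ multiplies $\tau_k$ by $e^{kcx}$, so it preserves the rank and the minors $D_k(0)$. Wherever $\tau_k\ne0$, we put $u_k:=\log|\tau_k|$. Dodgson condensation gives the Toda equation
\begin{equation}\label{eq:toda}
u_k''=a_k:=\frac{\tau_{k-1}\tau_{k+1}}{\tau_k^2}.
\end{equation}
Let $\tilde\tau_k$ be the Wronskians of $(S-c)g$, where $c\in\mathbb{R}$. They satisfy the standard Darboux relations
\begin{align}
\tau_k\tilde\tau_k'-\tau_k'\tilde\tau_k&=\tilde\tau_{k-1}\tau_{k+1}, &k&\ge1,\label{eq:darb1}\\
\tilde\tau_k\tau_{k+1}'-\tilde\tau_k'\tau_{k+1}-c\,\tilde\tau_k\tau_{k+1}&=\tau_k\tilde\tau_{k+1},&k&\ge0.\label{eq:darb2}
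\end{align}
Indeed, applying $\B_{-c}$ reduces them to $c=0$. Both are then instances of Jacobi's identity
\[
\Wr\big(\Wr(A,\phi),\Wr(A,\psi)\big)=\Wr(A)\Wr(A,\phi,\psi)
\]
with $\psi=f^{(k)}$. For \eqref{eq:darb1}, take $A=(f',\dots,f^{(k-1)})$ and $\phi=f$. For \eqref{eq:darb2}, take $A=(f,\dots,f^{(k-1)})$ and $\phi=1$. In terms of $Q_k:=\tilde\tau_k/\tau_k$ and $b_k:=u_k'-u_{k-1}'$, the relations read
\begin{equation}\label{eq:Q}
Q_k'=a_kQ_{k-1}\quad(1\le k\le n),\qquad Q_{k+1}=(b_{k+1}-c)Q_k-Q_k'\quad(0\le k<n).
\end{equation}

\section{Main Results}\label{sec:results}

We first treat arbitrary sign patterns and then classify the reverse positive operators.

\subsection{Poles of Sign Regular Hankel Operators}

\begin{thm}\label{thm:poles}
Let $g\neq0$ and let $\Hank{g}$ be sign regular. If $\K=\emptyset$, then $\eps_1g$ is a Stieltjes moment sequence. Otherwise, $g$ is exponentially bounded and the following hold.
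\begin{enumerate}[label=\roman*)]
\item If $\K$ is finite and $m=\max\K$, then
\[
G(z)=\frac{1}{(z-p_1)\cdots(z-p_m)}\left(F(z)\pm\int_{[0,p_{m+1}]}\frac{d\mu(x)}{z-x}\right)
\]
for a real polynomial $F$ of degree less than $m$ and a finite nonnegative measure $\mu$.
\item If $\K$ is infinite, then $G$ extends meromorphically to $\mathbb{C}\setminus\{p_\infty\}$. Its poles there are exactly the numbers $p_k>p_\infty$, with multiplicity.
\end{enumerate}
In both cases, $G$ is holomorphic outside the segment $[0,p_1]$.
\end{thm}

Thus a branch cut is possible only if there are finitely many turning indices. The proof compares sign regularity with the following property.

\begin{defn}
An exponentially bounded $g\ne0$ is called \emph{Wronski regular} if, for all $1\le k\le n$, the function $\tau_k$ has no zero in $(0,\infty)$ and the \emph{rate} $r_k:=\lim_{x\to\infty}b_k(x)$ exists in $\mathbb{R}$. In this case, we set $\eps_k:=\sign\tau_k$ and define $\K$ as before.
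\end{defn}

Let $g$ be Wronski regular. For $k<n$, the function $a_k$ has a constant strict sign, which is negative exactly for $k\in\K$. If $n<\infty$, then $a_n=0$. Since $u_k'$ converges, $a_k$ is integrable near infinity. As $x^{-1}\log|a_k(x)|\to r_{k+1}-r_k$, it follows that
\[
r_1\ge r_2\ge\cdots .
\]
Moreover, for each $k\le n$ there are points $x_\nu\to\infty$ at which $\sum_{j<k}|a_j|$ tends to zero. By \eqref{eq:Q},
\begin{equation}\label{eq:Qlim}
Q_j(x_\nu)\to(r_1-c)\cdots(r_j-c),\qquad j\le k .
\end{equation}

\begin{lem}\label{lem:wronski}
Let $g\ne0$ and let $\Hank{g}$ be sign regular.
\begin{enumerate}[label=\roman*)]
\item If $g$ has infinite support, then $g_{t+1}/g_t$ is defined and monotone for large $t$.
\item If $\K\ne\emptyset$, then $g$ is exponentially bounded.
\item If $g$ is exponentially bounded, then it is Wronski regular with the same signs $\eps_k$, and each $u_k$ is nondecreasing on $(0,\infty)$.
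\end{enumerate}
\end{lem}

\begin{proof}
We may assume $g\ge0$.

i) The minors $g_ig_{j+1}-g_{i+1}g_j$, $i<j$, share a weak sign. If they are nonnegative, then $g_t=0$ implies $g_{t+1}=0$. If they are nonpositive, no zero lies between two positive terms. In both cases $g_t>0$ for large $t$, and the minors with $j=i+1$ give the monotonicity.

ii) If $g$ is not exponentially bounded, then $g_{t+1}/g_t\to\infty$ by i). Take a nonzero $k$-minor, append a later column $l$ and a later row $N$, and divide the new row by $g_{N+l}$. As $N\to\infty$, this row tends to $(0,\dots,0,1)$. Hence $\eps_{k+1}=\eps_k$ for all $k$, and $\K=\emptyset$.

iii) Let $l_0<\dots<l_{k-1}$. The derivative of $\det(f^{(i+l_j)})_{i,j=0}^{k-1}$ is the sum of the determinants obtained by raising one $l_j$ by one. Therefore, $\tau_k^{(m)}(0)$ is a combination, with positive coefficients, of all $k$-minors from the first $k$ rows whose column indices sum to $m+k(k-1)/2$. For $k\le n$, Proposition~\ref{prop:GD} shows that some $k$-minor from these rows is nonzero. So $\eps_k\tau_k$ is a nonzero power series with nonnegative coefficients, and $u_k'\ge0$ on $(0,\infty)$. By \eqref{eq:toda}, $u_k'$ is monotone. Its limit is finite because $\tau_k$ has exponential type.
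\end{proof}

Next, we remove the dominant pole.

\begin{lem}\label{lem:remove}
Let $g\ne0$ be exponentially bounded and let $\Hank{g}$ be sign regular. Then $r_1=\limsup|g_t|^{1/t}$, and $h:=(S-r_1)g$ has a sign regular Hankel operator of rank $n-1$, with
\[
\eps_k(h)=(-1)^k\eps_1\eps_{k+1},\qquad r_k(h)=r_{k+1},\qquad 1\le k<n .
\]
\end{lem}

\begin{proof}
The number $\limsup|g_t|^{1/t}$ is the exponential type of $f$. It equals $r_1$ because the coefficients of $f$ share a sign.

Consider the minor of $\Hank{g}$ with rows $i_1<\dots<i_k<N$ and columns $(0:k)$, and divide its last row by $g_N$. If $g$ has infinite support, this row tends to $(1,r_1,\dots,r_1^k)$ as $N\to\infty$, by Lemma~\ref{lem:wronski}. Subtracting from each column $r_1$ times its predecessor shows that the limit of the determinant is
\[
(-1)^k\det(h_{i_l+j})_{l\in(1:k),\,j\in(0:k-1)} .
\]
If $g$ has finite support, then $r_1=0$ and we obtain the same expression by taking $N$ to be the last index in the support; the rows of $\Hank{h}$ with index at least $N$ vanish. Hence, the $k$-minors from the first $k$ columns of $\Hank{h}$ have weak sign $(-1)^k\eps_1\eps_{k+1}$ for $k<n$, and vanish for $k\ge n$. By Proposition~\ref{prop:GD}, the same holds for all $k$-minors. The rank is at least $n-1$, because $g$ and the shifts of $h$ span all shifts of $g$.

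Now let $c=r_1$ and $1\le k<n$. By Lemma~\ref{lem:wronski} applied to $g$ and $h$, the derivative $Q_k'=a_kQ_{k-1}$ has constant sign. Thus $Q_k\to0$ by \eqref{eq:Qlim}, and
\[
|Q_k(x)|=\int_x^\infty|a_kQ_{k-1}| .
\]
Starting from $Q_0=1$, induction gives $x^{-1}\log|Q_k(x)|\to r_{k+1}-r_1$. This says that $r_1(h)+\dots+r_k(h)=r_2+\dots+r_{k+1}$.
\end{proof}

Under the hypotheses of Lemma~\ref{lem:remove}, let $g^{(j)}:=(S-r_1)\cdots(S-r_j)g$ for $0\le j<n$. These sequences have sign regular Hankel operators with turning indices $\{k-j:k\in\K,\ k>j\}$, and transfer functions
\begin{equation}\label{eq:Gj}
G_j(z)=(z-r_1)\cdots(z-r_j)\,G(z)-F_j(z),\qquad \deg F_j<j .
\end{equation}
The terms of $g^{(j)}$ share a sign, and $\limsup|g_t^{(j)}|^{1/t}=r_{j+1}\ge0$. Hence $G_j$ is holomorphic in $|z|>r_{j+1}$, which gives $p_{j+1}\le r_{j+1}$. If $r_{j+1}>0$, then $G_j$ is singular at $r_{j+1}$ by Pringsheim's theorem. So if $G$ is meromorphic in $|z|>r$ with $0<r<r_k$, then $r_1,\dots,r_k$ are among its poles, with multiplicity. Consequently,
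\begin{equation}\label{eq:rp}
r_k=p_k(g),\qquad k\le n .
\end{equation}

The next lemma is a converse of Lemma~\ref{lem:wronski}. It allows us to move all singularities to the left.

\begin{lem}\label{lem:converse}
Let $g$ be Wronski regular with $r_k\ge0$ for all $k\le n$, and assume that $n<\infty$ or that $\K$ is infinite. Then $\Hank{g}$ is sign regular with signs $\eps_k$.
\end{lem}

\begin{proof}
Replacing $g$ by $\B_\eta g$ and letting $\eta\downarrow0$ at the end, we may assume that all $r_k>0$. Take $c=0$ in \eqref{eq:Q}. Let $k\in\K$, or let $k=n$ if $n<\infty$, so that $a_k\le0$. By \eqref{eq:Qlim}, there are arbitrarily large $X$ with $Q_1(X),\dots,Q_k(X)>0$.

Suppose that one of $Q_1,\dots,Q_k$ vanishes in $(0,X)$, and let $x_0$ be the largest such zero. On $[x_0,X]$ we have $Q_k'=a_kQ_{k-1}\le0$, so $Q_k(x_0)>0$. Let $j<k$ be the largest index with $Q_j(x_0)=0$. Then $Q_{j+1}(x_0)>0$ and $Q_j'(x_0)\ge0$. This contradicts $Q_{j+1}(x_0)=-Q_j'(x_0)$.

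By the assumption on $n$ and $\K$, it follows that $Q_j>0$ on $(0,\infty)$ for all $j\le n$. By \eqref{eq:Q} and \eqref{eq:Qlim}, each $Q_j$ is monotone with a positive limit. Thus $\log|\tilde\tau_j|-u_j$ converges, and $(\log|\tilde\tau_j|)'$ is monotone by \eqref{eq:toda}. Hence $Sg$ is Wronski regular with the same rank, signs and rates as $g$. By induction, so is every $S^tg$.

For fixed $x>0$ and $k\le n$, all consecutive $k$-minors of $(f^{(i+j)}(x))_{i,j\ge0}$ therefore have the strict sign $\eps_k$. By Fekete's criterion, so do all $k$-minors. Letting $x\downarrow0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
If $\K=\emptyset$, then $\eps_k=\eps_1^k$, and Stieltjes' theorem applies to $\eps_1g$. Otherwise, $g$ is exponentially bounded by Lemma~\ref{lem:wronski}.

In case i), $g^{(m)}$ has no turning index. Up to sign, it is thus the moment sequence of a nonnegative measure, which is supported in $[0,r_{m+1}]$ by the growth of its moments. The formula follows from \eqref{eq:Gj} and \eqref{eq:rp}.

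In case ii), the sequence $\B_{-p_\infty}g$ is Wronski regular with rates $p_k-p_\infty\ge0$ and the same turning indices. By Lemma~\ref{lem:converse}, its Hankel operator is sign regular. Its rates tend to zero, so the discussion of \eqref{eq:Gj} shows that its transfer function $G(z+p_\infty)$ is meromorphic in $\mathbb{C}\setminus\{0\}$, with poles exactly at the nonzero rates.
\end{proof}

Every sign pattern occurs, and the poles may accumulate at a positive number.

\begin{example}
Let $1\ge p_1>p_2>\dots>0$ and $\sigma_i\in\{\pm1\}$. For a finite set $I$, put $v_I:=\prod_{i<j,\ i,j\in I}(p_i-p_j)^2\le1$. Let $c_1=1$, $c_{k+1}=c_kv_{(1:k)}/5$, and
\[
g_t:=\sum_{i\ge1}\sigma_ic_ip_i^t .
\]
By the Cauchy--Binet formula, each $k$-minor from the first $k$ rows has the form
\[
\sum_{|I|=k}\Big(\prod_{i\in I}\sigma_ic_i\Big)\,v_I\,s_\lambda(p_I)
\]
with a Schur polynomial $s_\lambda$, and $0<s_\lambda(p_I)\le s_\lambda(p_1,\dots,p_k)$. For $m\ge1$, at most $2^{m-1}$ sets $I$ have element sum $m+k(k+1)/2$. Each of them satisfies $\prod_{i\in I}c_i\le5^{-m}v_{(1:k)}c_1\cdots c_k$. Since $\sum_{m\ge1}2^{m-1}5^{-m}=1/3$, the term $I=(1:k)$ dominates. By Proposition~\ref{prop:GD}, $\Hank{g}$ is sign regular with $\eps_k=\sigma_1\cdots\sigma_k$.
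\end{example}

For finite rank, sign regularity forces all poles to be real and nonnegative. Given such poles, all orders $k$ can be tested by finitely many determinants.

\begin{cor}\label{cor:test}
Let $G(z)=F(z)/\prod_{l=1}^n(z-p_l)$ with $p_1\ge\dots\ge p_n\ge0$, where $F$ is a real polynomial with $\deg F<n$ and $F(p_l)\ne0$. Let $g^{(i)}=(S-p_1)\cdots(S-p_i)g$ and
\[
M_{i,k}:=F(p_{i+1})\cdots F(p_{i+k})\,D_k^{g^{(i)}}(0),\qquad i\ge0,\quad k\ge1,\quad i+k\le n .
\]
If $\Hank{g}$ is sign regular, then all $M_{i,k}\ge0$. If all $M_{i,k}>0$, then $\Hank{g}$ is sign regular.
\end{cor}

\begin{proof}
For $k\le n-i$, the Wronskian $\tau_k^{[i]}$ of $g^{(i)}$ is a nonzero exponential polynomial whose exponents are sums of $k$ of the numbers $p_{i+1},\dots,p_n$. So it has a constant sign $\eps_k^{[i]}$ for large $x$, the corresponding $b_k$ converges, and $a_k\to0$. The dominant term of the partial fraction expansion gives $\eps_1^{[i]}=\sign F(p_{i+1})$.

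Apply \eqref{eq:Q} to $g^{(i)}$ with $c=p_{i+1}$. Since $Q_1\to0$, all $Q_k$ with $k\ge1$ tend to zero. For $1\le k<n-i$, the functions $Q_k$ and $Q_k'$ thus have opposite signs for large $x$. By \eqref{eq:darb1}, this means $\eps_{k+1}^{[i]}\eps_k^{[i+1]}=-\eps_k^{[i]}\eps_{k-1}^{[i+1]}$, and hence
\[
\eps_k^{[i]}=(-1)^{k(k-1)/2}\sign\big(F(p_{i+1})\cdots F(p_{i+k})\big).
\]
So $M_{i,k}$ is a positive multiple of $\eps_k^{[i]}\tau_k^{[i]}(0)$, and necessity follows from Lemmas~\ref{lem:wronski} and~\ref{lem:remove}.

Conversely, let all $M_{i,k}>0$. We show that no $\tau^{[i]}_k$ with $k\le n-i$ vanishes on $[0,\infty)$, by downward induction on $i$ and upward induction on $k$. By \eqref{eq:darb2} and the induction hypothesis, $e^{-p_{i+1}x}\tau_{k+1}^{[i]}/\tau_k^{[i+1]}$ is monotone. It has the same strict sign at $0$ and for large $x$, so it has no zero. Thus $g$ is Wronski regular. The exponents of $\tau_n$ and $\tau_{n-1}$ show that $r_n\ge p_n\ge0$, and Lemma~\ref{lem:converse} applies.
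\end{proof}

\subsection{Classification of Reverse Positive Hankel Operators}

If $\Hank{g}$ is reverse positive, then either $n<\infty$ or $\K$ is infinite. So $g$ is exponentially bounded and its pole radii are defined. We write $d_k(g):=D_k^g(0)\ge0$ for the moduli of the leading principal minors. For a nonnegative sequence $d=(d_k)_{k\ge1}$, let
\[
W(d):=\sum_{m\ge0}\max_{k\in\I_m}d_k^{1/k^2},\qquad \I_m:=\{k\in\mathbb{Z}:2^{m-1}<k\le2^m\}.
\]
The following is our main result.

\begin{thm}\label{thm:class}
The map $g\mapsto(d(g),p(g))$ is a bijection from the nonzero sequences with reverse positive Hankel operator onto the pairs $(d,p)$ of nonnegative sequences such that
\begin{enumerate}[label=\roman*)]
\item $d\ne0$ and $W(d)<\infty$,
\item $p_1\ge p_2\ge\cdots$, and $p_k=0$ for $k>n:=\sup\{j:d_j>0\}$.
\end{enumerate}
The number $n\le\infty$ is the rank of $\Hank{g}$.
\end{thm}

\begin{rem}
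Let $p=0$, $n<\infty$ and $d_n=1$. Then $g$ is supported in $(0:n-1)$, and reversing the columns of $(g_{i+j})_{i,j<n}$ gives a unipotent triangular Toeplitz matrix with corner minors $d_k$. In this case, Theorem~\ref{thm:class} is the bijection of Rietsch \cite{rietsch03}. The case of finite $n$, positive $d_1,\dots,d_n$ and general poles is closely related to the positive critical point of the equivariant Toda potential \cite{rietsch12,oconnell}. The main new content is the case $n=\infty$.
\end{rem}

The proof consists of four steps: a comparison principle with barriers, the necessity of $W(d)<\infty$, uniqueness, and existence.

\subsubsection{Comparison Principle \& Barriers}
For a family $w=(w_k(x))$ of twice continuously differentiable functions, define
\[
\Lop w_k:=w_k''+\exp(\Delta w_k).
\]
Let $\Hank{g}$ be reverse positive and put $P_k:=p_1+\dots+p_k$. By \eqref{eq:toda}, Lemma~\ref{lem:wronski} and \eqref{eq:rp}, the functions $u_k$ with $k\le n$ are concave and nondecreasing on $(0,\infty)$. They solve the boundary value problem
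\begin{equation}\label{eq:bvp}
\Lop u_k=0\quad(0<k<n),\qquad u_0=0,\qquad u_k(0+)=\log d_k,\qquad u_k'(\infty)=P_k .
\end{equation}

\begin{lem}\label{lem:max}
Let $N\le\infty$, let $J$ be an open interval, and let $\Lop w_k\ge0\ge\Lop U_k$ on $J$ for $0<k<N$. Assume that, for each $\eta>0$, the set of points $(k,x)$ with $0\le k\le N$, $x\in J$ and $w_k(x)-U_k(x)\ge\eta$ is a compact subset of $\{k:0<k<N\}\times J$. Then $w\le U$.
\end{lem}

\begin{proof}
Otherwise, $w-U$ attains a positive maximum at some $(k,x)$ with $0<k<N$. Choose a maximizer with minimal $k$. There, $w_k''\le U_k''$ and $\Delta w_k<\Delta U_k$. Hence $\Lop w_k<\Lop U_k$, a contradiction.
\end{proof}

\begin{lem}\label{lem:barrier}
Let $\bar d\ge0$ with $W(\bar d)<\infty$. Then there are a constant $Y>0$, real numbers $c_k$, smooth functions $V_k\ge0$ on $[0,\infty)$ and convex functions $A_k:[0,\infty)\to(0,Y^2]$, with $c_0=0$ and $V_0=0$, such that for $k\ge1$:
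\begin{enumerate}[label=\roman*)]
\item $c_k\ge\log\bar d_k+k^2$.
\item $V_k(x)\le\omega_kkx$ with $\omega_k\to0$ as $k\to\infty$, and $V_k(x)=o(x)$ as $x\to\infty$.
\item $\exp(\Delta c_k+\Delta V_k)\le A_k$ and $V_k''\le-2A_k$.
\end{enumerate}
\end{lem}

\begin{proof}
The numbers $y_m:=2^{-m}+e^3\max_{k\in\I_m}\bar d_k^{1/k^2}$ are positive and summable. Set $Y:=\max_my_m$ and
\[
\alpha_k:=\max_{m:\,2^m>k}\frac{ky_m^2}{2^m}\le Y^2,\qquad c_k:=k\log Y+\sum_{j=1}^{k-1}(k-j)\log\alpha_j ,
\]
so that $\Delta c_k=\log\alpha_k$. For $k\in\I_m$ and $j<k$, we have $\alpha_j\ge jy_m^2/(2k)$. Since
\[
\sum_{j=1}^{k-1}(k-j)\log\frac jk\ \ge\ k\log\frac{k!}{k^k}\ \ge\ -k^2,
\]
we obtain $c_k\ge k^2(\log y_m-2)$. This proves i).

Let $\varphi_m(k):=4^m-\max\{2^m-k,0\}^2$. This function is concave in $k$, and $0\le\varphi_m(k)\le2^m\min\{2k,2^m\}$. For $1\le k<2^m$, it satisfies $\varphi_m(k)\ge k2^m$ and $\Delta\varphi_m(k)=-2$. Define
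\[
V_k(x):=2\sum_{m\ge0}\varphi_m(k)\log\Big(1+\frac{y_mx}{2^m}\Big).
\]
By dominated convergence, ii) holds with $\omega_k=2\sum_m\min\{2,2^m/k\}\,y_m$. For iii), choose $m$ attaining the maximum in $\alpha_k$ and put $A_k(x):=\alpha_k(1+y_mx/2^m)^{-2}$. Every term of $V_k$ is concave in $k$ and in $x$, and the $m$-th term alone gives both inequalities.
\end{proof}

\subsubsection{Necessity of the Series Condition}
We prove a stronger bound, which is also needed for uniqueness. The idea is that a minor of size $\xi^{k^2}$ increases the slopes of $u_j/j$ for $j\ll k$ by a fixed multiple of $\xi$, and that the contributions of different scales add up.

\begin{lem}\label{lem:necessary}
Let $\Hank{g}$ be reverse positive of infinite rank, and let $R>p_\infty$. Then there are an index $k_0$ and a sequence $\bar d\ge d(g)$ with $W(\bar d)<\infty$ such that
\[
u_k(x)\le\log\bar d_k+Rkx,\qquad k\ge k_0,\quad x>0 .
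\]
\end{lem}

\begin{proof}
\emph{Step 1: a rough bound.} Choose $j$, $r$ and $R'$ with $p_{j+1}<r<R'<R$, and let $\rho>\max\{1,p_1,r\}$. Let $f_j$ be the exponential generating function of $g^{(j)}$. For some $A$, we have $|g_t|\le A\rho^t$ and $|g_t^{(j)}|\le Ar^t$. For $k>j$,
\[
\tau_k=\Wr\big(f,\dots,f^{(j-1)},f_j,\dots,f_j^{(k-j-1)}\big),\qquad\text{so}\qquad|\tau_k(x)|\le k!\,A^k\rho^{2k^2}e^{(j\rho+kr)x}.
\]
Hence there are $C$ and $k_0$ with $u_k(x)\le Ck^2+R'kx$ for $k\ge k_0$ and $x>0$. Set
\[
\bar d_k:=\sup_{x>0}\exp\big(u_k(x)-Rkx\big)\quad(k\ge k_0),\qquad\bar d_k:=d_k\quad(k<k_0).
\]
These numbers are finite and $\bar d\ge d$. It remains to show that $W(\bar d)<\infty$.

Fix $\eta>0$ so small that $C+\log(1/\xi)\le2e(R-R')/\xi$ for $0<\xi\le\eta$. For such $\xi$ and for $k\ge k_0$, the rough bound gives the implication
\begin{equation}\label{eq:early}
u_k(x)\ge k^2\log\xi+Rkx\quad\Longrightarrow\quad x\le2ek/\xi .
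\end{equation}

\emph{Step 2: selection of scales.} Suppose that $W(\bar d)=\infty$. In each block $\I_m$ beyond $k_0$, pick an index $k$ maximizing $\bar d_k^{1/k^2}$, and give it the weight $\min\{\eta,\frac12\bar d_k^{1/k^2}\}$. The weights have infinite sum over some residue class of $m$ modulo $5$. We therefore find finite families $k_1<\dots<k_L$ with $k_{i+1}\ge16k_i$ whose weights $\xi_i$ have arbitrarily large sum.

We thin out such a family. Keep an index $i$ of largest weight, discard all $l$ with $\xi_l<\xi_i\min\{k_i/k_l,k_l/k_i\}^{1/2}$, and repeat with the indices not yet kept or discarded. The total weight discarded on account of $i$ is at most $2\xi_i\sum_{l\ge1}4^{-l}=\frac23\xi_i$. So at least $3/5$ of the sum remains. After relabeling, we may thus assume that
\begin{equation}\label{eq:scales}
k_{i+1}\ge16k_i,\qquad\Big|\log\frac{\xi_{i+1}}{\xi_i}\Big|\le\frac12\log\frac{k_{i+1}}{k_i},\qquad\sum_{i=2}^L\xi_i\ge8eR .
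\end{equation}
Put $T_i:=4ek_i/\xi_i$. Then $T_{i+1}\ge4T_i$ by \eqref{eq:scales}. By the definition of $\bar d$ and by \eqref{eq:early}, there are points $x_i$ with
\begin{equation}\label{eq:xi}
u_{k_i}(x_i)\ge k_i^2\log\xi_i+Rk_ix_i,\qquad0<x_i\le T_i/2 .
\end{equation}

\emph{Step 3: accumulation of slope.} Let $z_i:=\min\{R,\frac1{8e}\sum_{l>i}\xi_l\}$. We claim that
\begin{equation}\label{eq:claim}
u_{k_i}(x)\ge k_i^2\log\xi_i+z_ik_ix,\qquad x\in[x_i,x_i+T_i].
\end{equation}
For $i=L$, this holds because $z_L=0$ and $u_{k_L}$ is nondecreasing. Assume it for $i+1$, and abbreviate
\[
k=k_i,\quad N=k_{i+1},\quad\xi=\xi_{i+1},\quad z=z_{i+1},\quad s=x_{i+1},\quad T=T_{i+1}.
\]
For $l\in(0:N)$ and $s<x<s+T$, define
\[
w_l(x):=lN\log\xi+lzx+l(N-l)\log\frac{(x-s)(s+T-x)}{NT}.
\]
For $0<l<N$, the function $w_l$ tends to $-\infty$ at both endpoints, and
\[
\Lop w_l=\frac{N^2T^2-l(N-l)\big((x-s)^2+(s+T-x)^2\big)}{(x-s)^2(s+T-x)^2}>0 .
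\]
Moreover, $w_0=u_0$, and $w_N\le u_N$ by the induction hypothesis. Lemma~\ref{lem:max} gives $w\le u$. At the midpoint $y:=s+T/2\le T$, the argument of the last logarithm in $w_l$ equals $e/\xi$. Using \eqref{eq:scales}, we obtain
\begin{align*}
\frac{u_k(y)}{k}&\ge k\log\xi+zy+N-k\ \ge\ k\log\xi_i+zy+N-k-\frac k2\log\frac Nk\\
&\ge k\log\xi_i+zy+\frac N2\ \ge\ k\log\xi_i+\Big(z+\frac{\xi}{8e}\Big)y ,
\end{align*}
where the last step uses $N/(2T)=\xi/(8e)$. So the inequality in \eqref{eq:claim} holds at $y$. It also holds at $x_i$, by \eqref{eq:xi} and $z_i\le R$. Since $u_k$ is concave and $y\ge2T_i\ge x_i+T_i$, the claim follows.

Finally, $z_1=R$ by \eqref{eq:scales}. Thus \eqref{eq:claim} with $i=1$ and $x=x_1+T_1$ contradicts \eqref{eq:early}.
\end{proof}

\subsubsection{Uniqueness}

\begin{lem}\label{lem:unique}
Let $g,\hat g\ne0$ have reverse positive Hankel operators and the same data $(d,p)$. Then $g=\hat g$.
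\end{lem}

\begin{proof}
By Kronecker's theorem, both operators have the same rank $n$. Fix $\delta>0$. We first find a finite index $1\le N\le n$ with $d_N>0$ and
\begin{equation}\label{eq:row}
u_N(x)\le\log d_N+(P_N+3\delta N)x,\qquad x>0 .
\end{equation}
If $n<\infty$, then $u_n''=0$ and we take $N=n$.

If $n=\infty$, apply Lemma~\ref{lem:necessary} with $R=p_\infty+\delta$, and then Lemma~\ref{lem:barrier} to the resulting $\bar d$. With $d_0=1$, we have $\log d_k-c_k\le-k^2$ for all $k\ge0$. So for each $\beta>0$, the maximum
\[
M:=\max_{k\ge0}\,(\log d_k-c_k+\beta k)\ \ge\ 0
\]
is attained at some index $N$. Infinitely many $d_k$ are positive, so $N\to\infty$ as $\beta\to\infty$. Fix $\beta$ such that $N\ge1$ and $\omega_N\le\delta$, and put
\[
U_k(x):=c_k+M-\beta k+V_k(x)+(P_k+2\delta k)x .
\]
Since $\Delta P_k\le0$, Lemma~\ref{lem:barrier} gives $\Lop U_k\le-2A_k+A_k<0$. By the choice of $M$, we have $u_0\le U_0$ and $u_k(0+)\le U_k(0)$. For each fixed $k\ge1$, \eqref{eq:bvp} shows that $u_k-U_k\to-\infty$ as $x\to\infty$. For $k\ge k_0$, the inequality $P_k\ge kp_\infty$ gives the uniform bound
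\[
u_k(x)-U_k(x)\le-k^2+\beta k-\delta kx .
\]
Hence Lemma~\ref{lem:max} applies on $\mathbb{Z}_{\ge0}\times(0,\infty)$, and $u\le U$. As $c_N+M-\beta N=\log d_N$ and $V_N(x)\le\delta Nx$, this proves \eqref{eq:row}.

Now let $\hat u$ belong to $\hat g$, let $\theta>0$, and set $\hat U_k(x):=\hat u_k(x+\theta)+3\delta kx$ for $k\in(0:N)$. Then $\Lop\hat U_k=0$ for $0<k<N$, and $\hat U_0=u_0$. By concavity, $\hat u_N(x)\ge\log d_N+P_Nx$, so \eqref{eq:row} gives $u_N\le\hat U_N$. For $k\ge1$, we have $u_k(0+)=\log d_k\le\hat U_k(0)$, and $u_k-\hat U_k\to-\infty$ as $x\to\infty$. Lemma~\ref{lem:max} yields
\[
u_1(x)\le\hat u_1(x+\theta)+3\delta x .
\]
Letting $\theta,\delta\downarrow0$ shows that $f\le\hat f$ on $(0,\infty)$. By symmetry, $f=\hat f$.
\end{proof}

\subsubsection{Existence}
We construct $g$ by solving the discrete equation \eqref{eq:dodgson} with translated poles, and then translating back.

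\begin{lem}\label{lem:exist}
Every pair $(d,p)$ satisfying i) and ii) of Theorem~\ref{thm:class} is the data of a reverse positive Hankel operator.
\end{lem}

\begin{proof}
The sequence $\bar d_k:=d_k+e^{-k^3}$ satisfies $W(\bar d)<\infty$, because $\bar d_k^{1/k^2}\le d_k^{1/k^2}+e^{-k}$. Apply Lemma~\ref{lem:barrier} to it, and define for $k,t\ge0$
\[
\rho:=2Y,\qquad\pi_k:=\prod_{l=1}^k(p_l+\rho),\qquad\bar E_k(t):=\pi_k^t\exp\Big(c_k+V_k\Big(\frac{t+k}{\rho}\Big)\Big).
\]
For a positive array $E$, let $\Phi E$ agree with $E$ where $k=0$ or $t=0$, and let
\[
(\Phi E)_k(t):=\big(E_k(t-1)E_k(t+1)+E_{k+1}(t-1)E_{k-1}(t+1)\big)^{1/2},\qquad k,t\ge1 .
\]
The map $\Phi$ preserves the entrywise order.

We claim that $\Phi\bar E\le\bar E$. Let $k,t\ge1$ and $Z:=\rho^{-2}A_k((t+k)/\rho)\le1/4$. Since $V_k''\le-2A_k$ and $A_k$ is convex, the second difference of $t\mapsto V_k((t+k)/\rho)$ is at most $-2Z$. Together with the first inequality in Lemma~\ref{lem:barrier}~iii), this gives
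\[
\frac{\bar E_k(t-1)\bar E_k(t+1)}{\bar E_k(t)^2}\le e^{-2Z},\qquad
\frac{\bar E_{k+1}(t-1)\bar E_{k-1}(t+1)}{\bar E_k(t)^2}\le\rho^2Z\,\frac{(p_{k+1}+\rho)^{t-1}}{(p_k+\rho)^{t+1}}\le Z .
\]
The claim follows from $e^{-2Z}+Z\le1$ for $0\le Z\le1/4$.

For $0<\theta\le1$, let $\underline E_0(t):=1$ and $\underline E_k(t):=(d_k+\theta e^{-k^3})\pi_k^t$ for $k\ge1$. Then $\underline E\le\Phi\underline E$ and $\underline E\le\bar E$. The iterates $\Phi^j\underline E$ therefore increase to a fixed point $E^\theta$ with $\underline E\le E^\theta\le\bar E$. This array is a positive solution of \eqref{eq:dodgson} with $E_0^\theta=1$. By induction on $k$, its entries are the signed consecutive minors of the sequence $E_1^\theta$. By Fekete's criterion, this sequence has a reverse positive Hankel operator.

We need a lower bound that survives as $\theta\downarrow0$. By \eqref{eq:dodgson}, the sequence $j\mapsto E_j^\theta(N-j)$ is log-concave on $(0:N)$. Hence $E_k^\theta(N-k)\ge d_N^{k/N}$ for $1\le k\le N$. Likewise, $t\mapsto E_k^\theta(t)$ is log-concave, and it dominates a positive multiple of $\pi_k^t$. So all its consecutive ratios are at least $\pi_k$.

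As $\theta\downarrow0$, the arrays $E^\theta$ decrease. Let $\gamma:=\lim E_1^\theta$. Then $d(\gamma)=d$, the operator $\Hank{\gamma}$ is reverse positive, and
\begin{equation}\label{eq:twosided}
d_N^{k/N}\,\pi_k^{\,t-N+k}\ \le\ D_k^\gamma(t)\ \le\ \bar E_k(t),\qquad1\le k\le N,\quad t\ge N-k .
\end{equation}
By Kronecker's theorem, $\Hank{\gamma}$ has rank $n$. For $k\le n$, choose $N\ge k$ with $d_N>0$. Since $V_k(x)=o(x)$, \eqref{eq:twosided} gives $D_k^\gamma(t)^{1/t}\to\pi_k$. By Hadamard's theorem, $p_k(\gamma)=p_k+\rho$ for all $k\le n$.

Finally, let $g:=\B_{-\rho}\gamma$. It has rank $n$ and $d(g)=d$. By \eqref{eq:rp}, it is Wronski regular with rates $p_k\ge0$ and with the signs of $\gamma$. By Lemma~\ref{lem:converse}, $\Hank{g}$ is reverse positive, and \eqref{eq:rp} gives $p_k(g)=p_k$ for $k\le n$. For $k>n$, both sides vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
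Let $g\ne0$ have a reverse positive Hankel operator. Kronecker's theorem gives $d(g)\neq0$, the formula for the rank, and condition ii). The condition $W(d(g))<\infty$ is trivial for finite rank and follows from Lemma~\ref{lem:necessary} for infinite rank. The map is injective by Lemma~\ref{lem:unique} and surjective by Lemma~\ref{lem:exist}.
\end{proof}

Truncating the data yields finite-order approximations that keep the dominant poles and the signs of all minors.

\begin{cor}\label{cor:dense}
Let $\Hank{g}$ be reverse positive of infinite rank with data $(d,p)$. For each $N$ with $d_N>0$, let $g^{[N]}$ be the sequence whose data are obtained by setting all $d_k$ and $p_k$ with $k>N$ to zero. Then $\Hank{g^{[N]}}$ is reverse positive of rank $N$, and $g_t^{[N]}\to g_t$ for every $t$ as $N\to\infty$.
\end{cor}

\begin{proof}
The proof of Lemma~\ref{lem:exist} applies to the truncated data with the same $\bar d$, barrier and $\rho$ as for $(d,p)$. The resulting sequences $\gamma^{[N]}=\B_\rho g^{[N]}$ increase with $N$, because the starting arrays do, and they are bounded by $\bar E_1$. Their limit has a reverse positive Hankel operator with minors $d$, and it satisfies \eqref{eq:twosided}. So it has the same data as $\B_\rho g$, and it equals $\B_\rho g$ by Lemma~\ref{lem:unique}. Applying $\B_{-\rho}$ proves the claim.
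\end{proof}

\begin{example}
For $d_k=(\log(k+2))^{-\beta k^2}$ with $\beta>0$, the series $W(d)$ is comparable to $\sum m^{-\beta}$. If $\beta\le1$, no reverse positive Hankel operator has these minors. If $\beta>1$, there is exactly one for each nonincreasing sequence $p\ge0$.

No such threshold exists for totally positive Hankel operators, where the coefficients of the Stieltjes continued fraction can be chosen to produce any positive leading minors. For reverse positive operators, Theorem~\ref{thm:poles} and P\'olya's capacity bound \cite{polya} would only give $d_k^{1/k^2}\to0$, which holds here for every $\beta>0$.
\end{example}

\begin{example}
Let $d_k=e^{-k^3}$. The choice $p_k=1/k$ gives a reverse positive operator whose poles are not summable. The choice $p_k=1$ for all $k$ gives one whose transfer function has an essential singularity at $1$ and no other singularity. By Edrei's theorem \cite{edrei53}, the tail of a doubly infinite P\'olya frequency sequence has summable pole radii. So neither sequence is such a tail: its past-to-future map is totally positive, but is not a corner of any totally positive doubly infinite Toeplitz matrix.
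\end{example}

\section{Conclusion}\label{sec:concl}

We have classified the reverse positive Hankel operators by their pole radii and leading principal minors, with an explicit series condition describing which minors occur. The class contains the tails of P\'olya frequency sequences and Rietsch's finite Toeplitz matrices, and each member is a limit of members of finite rank. For arbitrary sign patterns, we have shown that the singularities of the transfer function are real and nonnegative, and that infinitely many turning indices leave room for only one singularity other than poles.

A parametrization for the mixed sign patterns remains open. At an index that is not a turning index, the Toda equation has the opposite sign, and the comparison principle behind Theorem~\ref{thm:class} is no longer available. It would also be of interest to treat continuous-time kernels $f(x+y)$ for which $f$ is not entire of exponential type.

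\end{document}
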